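# Sharp Minimax Bounds for Cancellation-Free Regret in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a constrained Markov decision process (CMDP) must keep one cost low while respecting bounds on $I$ other costs. The strong regret charges it for every episode in which it misses either goal, and gives no credit for the other episodes. Müller et al. (2023) showed that a Lagrangian algorithm with access to a strictly feasible policy has strong regret $\tilde O(\sqrt{\mathcal NSAH^4K})$, up to lower-order terms. Here there are $S$ states, $A$ actions and $K$ episodes of length $H$, and each transition has at most $\mathcal N$ possible successors.

We give a dual algorithm that needs no strictly feasible policy and improves this bound to $\tilde O(\sqrt{\min\{\mathcal N,I\}SAH^3K})$ for every $K$. We then determine the asymptotic minimax expected strong regret, including its logarithmic factor. For CMDPs with Slater slack $K^{-\zeta}$ and total costs at most $H$ per episode, it equals
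$$(1+o(1))\sqrt{\min\{2\zeta,1\}\,SAH^3K\ln K},$$
where first $K$ and then the size of the CMDP tend to infinity. For per-step costs in $[0,1]$, we locate the constant within a factor $\sqrt{3/2}$. Cancellation-free learning is therefore harder than unconstrained learning by a factor of order $\sqrt{\ln K}$.

## 1 Introduction

Many sequential decision problems come with limits on risk or resources. A delivery robot, for instance, should finish its route quickly while keeping its expected number of collisions small. Constrained Markov decision processes (Altman, 1999) express such limits as upper bounds on expected cumulative costs. When the CMDP is unknown, the learner is judged by how far its policies exceed the optimal cost and by how far they exceed the limits.

If these excesses are summed with their signs, a reckless episode can be offset by a cautious one. The *strong* regret of Efroni et al. (2020) prevents this by summing positive parts. Müller et al. (2023) proved that the Lagrangian algorithm OptAug-CMDP has strong regret $\tilde O(\sqrt K)$, using dynamic programming (DP) in place of linear programming.

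Their result leaves open how large the strong regret has to be. Without constraints, the minimax expected regret is $\Theta(\sqrt{SAH^3K})$ for large $K$, with no logarithmic factor (Domingues et al., 2021; Zamir et al., 2026). Bounds in $\tilde O$-notation cannot tell whether constraints cost more than this. We show that they do, and we compute the cost. Our contributions are the following.

- We introduce the dual algorithm SoftDual-CMDP (Section 3). It assumes only feasibility, plays Markov policies, and makes $o(K)$ DP calls in total.
- We bound both of its strong regrets with probability $1-\delta$ (Theorem 1). The bound improves on Müller et al. (2023) by a factor of at least $\sqrt H$, and by $\sqrt{\mathcal NH}$ for a fixed number of constraints. Its leading term at high confidence is $\sqrt{2SAH^3K\ln(1/\delta)}$.
- We prove a matching lower bound, valid even when a strictly feasible policy is given (Theorem 2). Together, the two analyses yield the minimax expected strong regret as a function of the slack (Theorem 3).

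### 1.1 Related Work

Our starting point is the theorem of Müller et al. (2023). Before it, Efroni et al. (2020) obtained $\tilde O(\sqrt K)$ strong regret by linear programming. Later work studied policy optimization. Müller et al. (2024) proved a rate of $\tilde O(K^{0.93})$, and Stradi et al. (2025) proved $\tilde O(\sqrt K)$ with a factor inversely proportional to the slack. For linear CMDPs of dimension $d$ with one constraint, Zhou (2026) obtains $\tilde O(d^{5/2}H^2\sqrt K)$ without strict feasibility. None of these bounds has the optimal dependence on $S$ and $H$.

The closest tabular result is that of Liu et al. (2025). They prove $\tilde O(\sqrt{SAH^3K})$ for the signed regrets, with one constraint, known costs and mixtures of policies. They combine the union bound over count profiles of Zhang et al. (2024) with a net of multipliers, and our estimation analysis builds on both ideas. To our knowledge, no earlier work identifies the logarithmic factor or the constant of the minimax strong regret.

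Several other ingredients are borrowed. Entropy-regularized dual methods are due to Li et al. (2021) and Ying et al. (2022). Ghosh et al. (2024), Kitamura et al. (2025) and Zhou (2026) tune the multiplier of a softmax policy before each episode. A bonus that switches off at a prescribed sample size goes back to MOSS (Audibert and Bubeck, 2009). Lee and Oh (2025) obtain approximate optimism from a bonus inversely proportional to the count. We also use total-variance arguments as in Azar et al. (2017), the tree construction of Domingues et al. (2021), and a change of measure in the style of Lai and Robbins (1985).

## 2 Background and Problem Formulation

**Notation:** We write $[n]=\{1,\dots,n\}$ and $[y]_+=\max\{y,0\}$, and $Pf$ for the mean of $f$ under $P$. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $S,A,H\ge2$, $I\ge1$ and $K\ge3$.

An episode starts in a fixed state $s_1$ and lasts $H$ steps. There are $X:=SAH$ *triples* $x=(h,s,a)$ of a step, a state and an action. Visiting $x$ produces an observed outcome $(D_0,\dots,D_I,s')$, drawn afresh from an unknown law $P_x$. Here $D_0\ge0$ is the objective cost, $D_1,\dots,D_I\ge0$ are the constraint costs, and $s'$ is the next state. Under each $P_x$, the next state takes at most $\mathcal N$ values. We consider two normalizations.

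- **(E)** Under every policy, each of the $I+1$ costs sums to at most $H$ over an episode, almost surely. We then set $r_h:=1$.
- **(S)** Every $D_i$ lies in $[0,1]$. We then set $r_h:=(H-h+1)/H$.

Model (S) is that of Müller et al. (2023). It is a special case of (E), the normalization of Zhang et al. (2024). Let $\bar r:=H^{-1}\sum_hr_h\in[1/2,1]$.

For a randomized Markov policy $\pi$, let $V^\pi_{i,h}(s)$ and $Q_i^\pi(x)$ be the value functions of cost $i$, and let $V_i^\pi:=V^\pi_{i,1}(s_1)$. Given thresholds $\alpha_i\in[0,H]$, the *slack* of $\pi$ is $\min_{i\in[I]}(\alpha_i-V_i^\pi)$. A policy is feasible if its slack is nonnegative. We assume that a feasible policy exists, fix an optimal one $\pi^*$, and put $\alpha_0:=V_0^{\pi^*}$.

**Problem formulation:** The learner knows $K$ and plays a policy $\pi_k$ in episode $k$. Its strong regrets are
$$\mathcal R(K;c):=\sum_{k=1}^K[V_0^{\pi_k}-\alpha_0]_+,\qquad \mathcal R(K;d):=\max_{i\in[I]}\sum_{k=1}^K[V_i^{\pi_k}-\alpha_i]_+.$$
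For $\zeta\in(0,\infty]$, define the minimax expected strong regret
$$\mathcal R^*_K(\zeta):=\inf_{\text{learners}}\ \sup\ \max\{\mathbb E\,\mathcal R(K;c),\ \mathbb E\,\mathcal R(K;d)\}.$$
The supremum is over CMDPs with the given $S,A,H,I$, each equipped with a policy $\bar\pi$ of slack at least $K^{-\zeta}$. The learner is told $\bar\pi$, but our algorithm never uses it. The case $\zeta=\infty$ covers all feasible CMDPs.

## 3 Algorithm and Main Result

The theorems and the lower-bound construction use the original units. In the algorithm and its analysis, **all costs and thresholds are divided by $H$**. The inputs are $\eta\in(0,1/4]$ and $\delta\in(0,1/3]$. Set
$$B:=\frac K{\bar rX},\qquad B_0:=\eta^2B,\qquad \ell:=4\ln\frac{X(I+1)\ln K}{\eta},\qquad L:=(1+\eta)\ln\frac1\delta+2\ell,$$
$$\theta_0:=\sqrt{\frac L{2B}},\qquad\theta:=(1+8\eta)\theta_0,\qquad R:=\frac2\eta.$$

**Optimistic estimates:** The estimates change only when a visit count reaches the grid
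$$\mathcal G:=[K]\cap\big\{\lceil B_0(1+\eta)^j\rceil,\ \lceil B_0e^{-(3/2)^j}\rceil:\ j=0,1,\dots\big\}.$$
Let $m(n)$ be the largest element of $\mathcal G\cup\{0\}$ that is at most $n$. Let $\hat P_{x,m}$ be the empirical law of the first $m$ outcomes at $x$. Define the bonus
$$b_h(m):=\begin{cases}\sqrt{L/(2m)}\,(B_0/m)^{1/8},&1\le m<B_0,\\[3pt] r_h\sqrt{L/2}\,\big[m^{-1/2}-B^{-1/2}\big]_++2\ell\sqrt B/(\eta m),&m\ge B_0,\end{cases}$$
and $b_h(0):=\infty$.

A *size vector* $\mathbf m=(m_x)$ has entries in $\mathcal G\cup\{0\}$ and defines an optimistic model as follows. At $x=(h,s,a)$, the episode stops with probability
$$\tau_x:=\min\{1,\ \eta(1+\eta)b_h(m_x)\},$$
and each cost of that step then equals $-1/\eta$. Otherwise, the outcome is drawn from $\hat P_{x,m_x}$. We mark value functions in this model with a tilde, so that
$$\tilde Q_i^\pi(x)=(1-\tau_x)\,\hat P_{x,m_x}\big(D_i+\tilde V^\pi_{i,h+1}(s')\big)-\tau_x/\eta.\tag{1}$$
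Stopping keeps the values bounded and, unlike clipping, preserves the linearity that duality requires.

**Policy update:** Set
$$\varepsilon:=\min\{K^{-1/2},(SH)^{-1}\},\qquad\beta:=\frac{\varepsilon}{H\ln A},\qquad\rho:=\frac{\varepsilon^2}R,\qquad\Lambda:=[0,1/\rho]^I.$$
Let $\mathcal H_h^\pi(s)\in[0,H\ln A]$ be the expected sum of the entropies of the action distributions from $(h,s)$ onward, in the optimistic model. For $\lambda\in\mathbb R^I$, one softmax DP pass (Appendix B) gives a policy $\pi^\lambda$ that attains
$$U_h^\lambda(s):=\min_\pi\Big\{\tilde V_{0,h}^\pi(s)-\beta\mathcal H^\pi_h(s)+\sum_{i\in[I]}\lambda_i\tilde V^\pi_{i,h}(s)\Big\}\tag{2}$$
at all $(h,s)$ simultaneously. Let $\lambda^*$ be the maximizer over $\lambda\ge0$ of
$$F(\lambda):=U_1^\lambda(s_1)-\sum_{i\in[I]}\lambda_i(\alpha_i+\theta)-\frac\rho2\|\lambda\|_2^2.\tag{3}$$

> **Algorithm 1: SoftDual-CMDP.** For $k=1,\dots,K$:
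>
> 1. Set $m_x:=m(n_x)$, where $n_x$ is the number of earlier visits to $x$.
> 2. If $k=1$ or $\mathbf m$ has changed, find $\lambda\in\Lambda$ with $\|\lambda-\lambda^*\|_1\le\varepsilon\beta/(HR^2)$ by maximizing (3).
> 3. Play $\pi_k:=\pi^\lambda$ and record the outcomes.

To state the guarantee, let $\nu:=\min\{\mathcal N,\ 1+(I-1)\ln K\}$ and
$$\mathcal E(\delta):=\eta^{-6}\Big(\ell^2\sqrt{\nu XK}+\sqrt{K\ln X\,\ln(1/\delta)}+X\ln(1/\delta)\Big).$$

**Theorem 1.** *In every feasible CMDP satisfying (E) or (S), with probability at least $1-\delta$, SoftDual-CMDP has*
$$\max\{\mathcal R(K;c),\mathcal R(K;d)\}\le(1+C\eta)\sqrt{2\bar r\,SAH^3K\ln(1/\delta)}+CH\mathcal E(\delta).$$
*For $\eta=1/4$, both regrets are in particular at most $C\sqrt{SAH^3K\,(\ln(1/\delta)+\nu\ell^4)}$.*

For the lower bound, let $\kappa:=\lceil\log_AS\rceil$, $S':=\lfloor(1-1/A)(S-\kappa-4)\rfloor$ and $H':=H-\kappa-3$. The next two theorems assume $S',H'\ge1$. Put
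$$W:=S'AH'^3\ \text{ under (E)},\qquad W:=S'AH'^3/3\ \text{ under (S)}.$$

**Theorem 2.** *Let $\eta\in(0,1/4]$, $\delta\in(0,1)$, $K\ge2\eta^{-3}$ and $T:=\sqrt{2WK\ln(1/\delta)}$. Suppose $T/(\eta K)\le\gamma\le\eta$. There is a finite family of CMDPs with $\mathcal N=2$, common deterministic costs, and a common policy of slack at least $\gamma$, for which the following holds. If a learner satisfies*
$$\mathbb P\big(\mathcal R(K;c)>\eta^3T/(24\gamma)\big)\le\delta$$
*on every member of the family, then on some member*
$$\mathbb P\big(\mathcal R(K;d)\ge(1-4\eta)T\big)\ge1-4X\eta^{-2}\delta^{\eta^2/64}.$$

For $\gamma=T/(\eta K)$, the hypothesis only asks for objective regret at most $\eta^4K/24$. So the violation cannot be reduced by accepting a larger sublinear objective regret.

**Theorem 3.** *Fix $S,A,H,I$ and $\zeta\in(0,\infty]$. Let $\bar\zeta:=\min\{2\zeta,1\}$ and $\psi_K:=\sqrt{\bar\zeta\,SAH^3K\ln K}$. Then*
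$$\sqrt{\frac W{SAH^3}}\le\liminf_{K\to\infty}\frac{\mathcal R_K^*(\zeta)}{\psi_K}\le\limsup_{K\to\infty}\frac{\mathcal R_K^*(\zeta)}{\psi_K}\le\sqrt{\bar r}+CX^{-1/14}\sqrt{\frac{\ln X}{\bar\zeta}}.$$
*SoftDual-CMDP, with $\delta$ chosen according to $\zeta$, satisfies the upper bound. As $S$, $A$ and $H/\ln S$ tend to infinity, both outer expressions tend to $1$ under (E). Under (S), they tend to $1/\sqrt3$ and $1/\sqrt2$.*

**Comparison with OptAug-CMDP:** Under (S), Müller et al. (2023, Theorem 1) bound both regrets by $\tilde O(\sqrt{\mathcal NSAH^4K}+S^2AH^3)$. They need a known policy of slack $\gamma>0$, and their objective regret has an additional pre-training term that grows like $\gamma^{-2}$. Theorem 1 removes this assumption and both additive terms. It also replaces $\mathcal NH$ by $\min\{\mathcal N,I\}$ under the square root.

Theorem 3 reveals a dependence on the slack that $\tilde O$-notation hides. For polynomially small $\gamma$, the expected regret scales with $\sqrt{\ln(1/\gamma)}$ until it saturates at $\gamma=K^{-1/2}$.

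**Solving the inner problem:** The function $F$ is smooth and strongly concave, and its gradient can be computed by DP.

**Proposition 1.** *Step 2 can be implemented with $\mathrm{poly}(X,I,1/\eta,\ln K)\,K^{3/4}$ DP calls over the whole run. Moreover, let $(v_0,\dots,v_I)$ be a convex combination of value vectors $(\tilde V_0^\pi,\dots,\tilde V_I^\pi)$ in the current model. If $v_i\le\alpha_i+\theta$ for all $i\in[I]$, then*
$$\tilde V_0^{\pi_k}\le v_0+2\varepsilon,\qquad\tilde V_i^{\pi_k}\le\alpha_i+\theta+2\varepsilon\quad(i\in[I]).$$

For comparison, the parameters stated for OptAug-CMDP lead to a number of DP calls of order $K^6$.

## 4 Sketch of the Regret Analysis

The lemmas below, and those in the appendix, assume
$$B\ge L/\eta^6.\tag{4}$$
Otherwise, Theorem 1 follows from the trivial regret bound. The value $\tilde V_i^{\pi_k}$ always refers to the model of episode $k$. For each $i\in\{0,\dots,I\}$,
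$$\sum_k[V_i^{\pi_k}-\alpha_i]_+\le\underbrace{\sum_k|V_i^{\pi_k}-\tilde V_i^{\pi_k}|}_{\text{estimation error}}+\underbrace{\sum_k[\tilde V_i^{\pi_k}-\alpha_i]_+}_{\text{optimization error}}.\tag{5}$$
Our choice of $B$ makes each part contribute about $K\theta_0=\sqrt{\bar rXKL/2}$.

### 4.1 Estimation Errors

**Lemma 1.** *For any $\delta'\in(0,1/3]$, with probability at least $1-\delta'$, for all $i\in\{0,\dots,I\}$,*
$$\sum_k|V_i^{\pi_k}-\tilde V_i^{\pi_k}|\le(1+C\eta)K\theta_0+C\mathcal E(\delta').$$

The first term is the sum of the bonuses. To control the sampling error, we fix $\mathbf m$ and $\lambda$, which makes the values at step $h+1$ independent of the samples at step $h$. We then take union bounds over the multipliers and over the order in which the counts reach the grid. Since $|\mathcal G|$ depends on $K$ only through $\ln\ln K$, the latter does not affect the leading term.

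### 4.2 Optimization Errors

By Proposition 1, it suffices to bound the optimistic values of a comparator.

**Lemma 2.** *Fix a policy $\pi$. Each of the following bounds holds simultaneously for all size vectors and all $i\in\{0,\dots,I\}$.*

*(a) With probability at least $1-\delta/2$, we have $\tilde V_i^\pi\le V_i^\pi+\theta$.*

*(b) With probability at least $1-1/K$, we have $\tilde V_i^\pi\le V_i^\pi+\theta'$, where $\theta':=H(\ell+\ln K)^{5/2}/\sqrt{B_0}$.*

Part (a) is the source of the sharp constant. The triples have independent samples, so their large deviations share a single budget $L$. The variances along an episode share a budget of about $1/4$. By Cauchy–Schwarz, the large deviations of all triples with at least $B$ samples together cost only about $\sqrt{L/(2B)}$. Part (b) limits the damage when (a) fails, which lets us use a larger $\delta$ in the presence of slack.

### 4.3 Lower Bound

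In the hard instances, the first action trades a small amount of constraint cost for a large gain in the objective. The learner then tosses one of about $X$ coins, each of which looks fair. If some coin were slightly favorable, the optimal policy would make more of the trade.

To avoid a large objective regret in that case, the learner must act as if the least explored coin were as favorable as the data permit. When all coins are fair, this forces a violation of about $\sqrt{W\ln(1/\delta)/(2k)}$ around episode $k$. These violations sum to $T$.

## 5 Conclusion

We improved the strong regret bound of Müller et al. (2023) with a dual algorithm that needs no safe baseline. For polynomially small or zero slack, we showed that the minimax expected strong regret has order $\sqrt{SAH^3K\ln K}$. Under (E), we also found its constant for large CMDPs.

Three questions remain. First, under (S) our constants differ by a factor $\sqrt{3/2}$. Second, Theorem 3 is asymptotic, since our leading term dominates only once $\ln K\gg\nu\ell^4$. For fixed $\eta$, this needs $K$ quasi-polynomial in $X$ with one constraint, and roughly exponential in $\mathcal N$ with several. Third, we do not determine the exact rate when the slack is fixed as $K$ grows.

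# Appendix

## A Background

### A.1 Sample Tables and Ranges

For each triple $x$, draw in advance a *table* of $K$ independent outcomes from $P_x$, independently across triples. Let the $n$-th visit to $x$ reveal the $n$-th entry. This leaves the law of the interaction unchanged. It also defines the optimistic model for every size vector, including those that never occur.

We may set the costs to zero at triples that no policy reaches. Define $\bar V_{i,H+1}:=0$ and
$$\bar V_{i,h}(s):=\max_a\ \operatorname*{ess\,sup}_{P_{(h,s,a)}}\big(D_i+\bar V_{i,h+1}(s')\big).$$
This is the largest essential supremum of the remaining cost over all policies, so $\bar V_{i,h}\le r_h$. Almost surely, every table entry at $(h,s,a)$ satisfies
$$D_i+\bar V_{i,h+1}(s')\le\bar V_{i,h}(s).\tag{6}$$
By backward induction, the true value functions at $(h,s)$ lie in $[0,\bar V_{i,h}(s)]$, and the optimistic ones lie in $[-1/\eta,\bar V_{i,h}(s)]$.

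### A.2 Concentration Inequalities

Let $\hat P$ be the empirical law of $m$ independent samples from $P$. Let $f$ have variance $\sigma^2$ and take values in an interval of length $u$. By the inequalities of Hoeffding and Bernstein, with probability at least $1-4e^{-z}$,
$$|(\hat P-P)f|\le\min\Big\{u\sqrt{\frac z{2m}},\ \sigma\sqrt{\frac{2z}m}+\frac{uz}m\Big\}.\tag{7}$$

Suppose $u\le1$, and let $g:=(f-Pf)^2$ and $\hat\sigma^2:=\hat Pg$. Since $Pg^2\le\sigma^2$ and $e^{-y}\le1-y+y^2/2$ for $y\ge0$, a Chernoff bound gives $\mathbb P(\hat\sigma^2<\sigma^2-t)\le e^{-mt^2/(2\sigma^2)}$. Take $t=\sigma\sqrt{2z/m}$ and solve for $\sigma$. With probability at least $1-e^{-z}$,
$$\sigma\le\hat\sigma+\sqrt{2z/m}.\tag{8}$$

Finally, let $\phi_k\in[0,u]$ be adapted, and let $\mathbb E_k$ denote expectation given the past. Each of the bounds
$$\sum_k\mathbb E_k\phi_k\le(1+\eta)\sum_k\phi_k+\frac{2uz}\eta,\qquad\sum_k\phi_k\le2\sum_k\mathbb E_k\phi_k+uz\tag{9}$$
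holds with probability at least $1-e^{-z}$. They follow from Markov's inequality and $\mathbb E_ke^{t\phi_k/u}\le\exp((e^t-1)\mathbb E_k\phi_k/u)$, with $t=-\eta$ and $t=1$. For the first, use $1-e^{-\eta}\ge\eta/(1+\eta)$.

### A.3 The Grid

Let $\ell_0:=\ln(eX/\eta^2)$, and note that $\ell_0\le\min\{\ell,\ C\eta^{-1}\ln X\}$.

**Lemma 3.** *We have $|\mathcal G|\le\ell/\eta$, and $m(n)\ge B_0$ if and only if $n\ge B_0$. Moreover,*
$$\sum_{1\le n<B_0}\frac1{\sqrt{m(n)}}\le30\sqrt{B_0},\qquad\sum_{B_0\le n\le K}\frac1{m(n)}\le2\ell_0,$$
$$\sum_{x=(h,s,a)}\sum_{n=1}^Kb_h(m(n))\le(1+C\eta)K\theta_0+\frac{C\ell^2}\eta\sqrt{XK}.$$

*Proof.* Counting the two sequences gives
$$|\mathcal G|\le3+\frac{\ln(X/\eta^2)}{\ln(1+\eta)}+\log_{3/2}\ln K\le\ell/\eta.$$
For $1\le n<B_0$, the second sequence ensures $m(n)\ge e^{-1}B_0(n/B_0)^{3/2}$. Hence
$$\sum_{1\le n<B_0}\frac{(B_0/m(n))^{1/8}}{\sqrt{m(n)}}\le\frac{e^{5/8}}{\sqrt{B_0}}\int_0^{B_0}(t/B_0)^{-15/16}\,dt\le30\sqrt{B_0},\tag{10}$$
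which bounds the first sum.

For $B_0\le n\le K$, we have $m(n)\ge\max\{B_0,n/(1+\eta)\}$. Since $B_0\ge1$ and $K/B_0\le X/\eta^2$, this bounds the second sum. It also gives
$$\sum_{B_0\le n\le K}\big[m(n)^{-1/2}-B^{-1/2}\big]_+\le\int_0^{(1+\eta)B}\Big(\sqrt{\tfrac{1+\eta}t}-\tfrac1{\sqrt B}\Big)dt=(1+\eta)\sqrt B.$$
Together with (10), this shows
$$\sum_{n=1}^Kb_h(m(n))\le\big((1+\eta)r_h+30\eta\big)\sqrt{LB/2}+4\ell\ell_0\sqrt B/\eta.$$
Sum over $x$, using $\bar rX\sqrt{LB/2}=K\theta_0$ and $\bar r\ge1/2$. ∎

## B Solving the Inner Optimization Problem

Put $\lambda_0:=1$ and $U^\lambda_{H+1}:=0$. For $h=H,\dots,1$, compute
$$\mathsf Q^\lambda(x):=(1-\tau_x)\hat P_{x,m_x}\Big(\sum_{i=0}^I\lambda_iD_i+U^\lambda_{h+1}(s')\Big)-\frac{\tau_x}\eta\sum_{i=0}^I\lambda_i,$$
$$U_h^\lambda(s)=-\beta\ln\sum_ae^{-\mathsf Q^\lambda(h,s,a)/\beta},\qquad\pi_h^\lambda(a\mid s)\propto e^{-\mathsf Q^\lambda(h,s,a)/\beta}.$$
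The Gibbs variational principle and backward induction show that this solves (2). For fixed $\mathbf m$ and $\lambda$, the policy and its values from step $h$ onward depend only on the tables of steps $h,\dots,H$.

**Lemma 4.** *Fix a size vector and a pair $(h,s)$.*

*(a) For all $i,\lambda,\lambda'$, we have $|\tilde V^{\pi^\lambda}_{i,h}(s)-\tilde V^{\pi^{\lambda'}}_{i,h}(s)|\le(HR^2/\beta)\|\lambda-\lambda'\|_1$.*

*(b) If $I=1$, then on $\lambda\ge0$ the value $\tilde V_{1,h}^{\pi^\lambda}(s)$ is nonincreasing, and $\tilde V_{0,h}^{\pi^\lambda}(s)-\beta\mathcal H_h^{\pi^\lambda}(s)$ is nondecreasing.*

*Proof.* (a) The function $\mathsf Q^\lambda(x)$ is a minimum over policies of affine functions of $\lambda$. Their slopes $\tilde Q_i^\pi(x)$ have absolute value at most $R/2$. The softmax map is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. So each action distribution changes by at most $(R/\beta)\|\lambda-\lambda'\|_1$ in $\ell_1$. Replace one policy by the other, one step at a time, and use $|\tilde Q_i^\pi|\le R$.

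(b) Let $\lambda<\lambda'$. Let $(u,v)$ and $(u',v')$ be the corresponding regularized objective values and constraint values. Optimality gives $u+\lambda v\le u'+\lambda v'$ and $u'+\lambda'v'\le u+\lambda'v$. Adding these yields $v'\le v$. The first inequality then yields $u\le u'$. ∎

**Proof of Proposition 1.** Let $g_i(\lambda):=\tilde V_i^{\pi^\lambda}-\alpha_i-\theta$ for $i\in[I]$, so that $g_i\le1$. By (2), $F$ is $\rho$-strongly concave and has the supergradient $g(\lambda)-\rho\lambda$. Lemma 4(a) shows that this map is Lipschitz with constant $\rho+IHR^2/\beta$, so it is the gradient. The optimality conditions on $\lambda\ge0$ read
$$\rho\lambda^*=[g(\lambda^*)]_+.\tag{11}$$
In particular, $\lambda^*\in\Lambda$.

Accelerated projected gradient ascent converges linearly, with an iteration count proportional to the square root of the condition number (Nesterov, 2004, Section 2.2). It therefore reaches the required accuracy in $\tilde O(H\sqrt{IR^3}\,\varepsilon^{-3/2})$ gradient evaluations. Step 2 is triggered at most $X|\mathcal G|+1$ times, which proves the first claim.

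By (11), $\langle\lambda^*,g(\lambda^*)\rangle=\rho\|\lambda^*\|_2^2$. Using $0\le\beta\mathcal H\le\varepsilon$ and (2), we get
$$\tilde V_0^{\pi^{\lambda^*}}-\varepsilon+\rho\|\lambda^*\|_2^2\le U_1^{\lambda^*}(s_1)-\sum_{i\in[I]}\lambda_i^*(\alpha_i+\theta)\le v_0.$$
Thus $\tilde V_0^{\pi^{\lambda^*}}\le v_0+\varepsilon$ and $\rho\|\lambda^*\|_2^2\le1+1/\eta+\varepsilon\le R$. By (11), $g_i(\lambda^*)\le\sqrt{\rho R}=\varepsilon$. By Lemma 4(a), replacing $\lambda^*$ with the computed $\lambda$ changes each value by at most $\varepsilon$. ∎

## C On-Policy Error Bounds

We begin by covering the continuation values. Let $\mu:=1/(SH)$.

**Lemma 5.** *Fix $x=(h,s,a)$, a cost index $i$ and a size vector. There is a set $\mathcal V\subset[-R,R]^S$ with $\ln|\mathcal V|\le C\nu\ell$, determined by the tables of steps after $h$, with the following property. For each $\lambda\in\Lambda$, some $v\in\mathcal V$ is within $2\mu$ of $\tilde V^{\pi^\lambda}_{i,h+1}$ at all possible successors of $x$.*

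*Proof.* A grid of mesh $\mu$ on the possible successors has log-cardinality at most $C\mathcal N\ell$.

If $I\ge2$, we can instead take the value vectors at the points of a grid on $\Lambda$ with mesh $\mu\beta/(IHR^2)$. This is a cover by Lemma 4(a). Its log-cardinality is at most $CI(\ell+\ln K)\le C(I-1)\ell\ln K$.

If $I=1$, take the vector of monotone quantities in Lemma 4(b) that corresponds to cost $i$, and round each coordinate down to a multiple of $\mu$. As $\lambda$ increases, each coordinate changes at most $2R/\mu$ times. So at most $1+2SR/\mu$ vectors occur. They form a cover because $\beta\mathcal H\le\varepsilon\le\mu$.

Choose the smallest applicable cover. ∎

For a cost index $i$, define the function of the outcome
$$f_{k,x}:=D_i+\tilde V^{\pi_k}_{i,h+1}(s')\in[-1/\eta,1],$$
and let $\sigma_k(x)$ be its standard deviation under $P_x$.

**Lemma 6.** *Let $\Gamma:=C(X\nu\ell^2/\eta+\ln(1/\delta'))$. With probability at least $1-\delta'/2$, there are numbers $Y_x\ge0$ with $\sum_xY_x\le\Gamma$ such that the following holds. For all $i,k,x$, if the size $m$ of $x$ in episode $k$ is positive, then*
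$$|(\hat P_{x,m}-P_x)f_{k,x}|\le C\min\Big\{R\sqrt{\frac{Y_x}m},\ \Big(\sigma_k(x)+\frac1H\Big)\sqrt{\frac{Y_x}m}+\frac{RY_x}m\Big\}.$$

*Proof.* A *chain* is a sequence of size vectors that starts at zero and raises one coordinate at a time to its next grid value, until all coordinates are maximal. A chain has $X|\mathcal G|+1$ elements, and there are at most $X^{X|\mathcal G|}$ chains. The size vectors of any run lie on a common chain.

Fix a chain. Let $\mathcal F_x$ consist of the $S$ indicators of the next state and of all functions $D_i+v(s')$. Here $v$ ranges over the covers of Lemma 5, for all $i$ and all size vectors on the chain. Let $Y_x$ be the least $z\ge0$ for which (7) holds for all $f\in\mathcal F_x$ and all $\hat P_{x,m}$ with $m\in\mathcal G$. We use $u=1$ for the indicators and $u=3R$ otherwise.

Condition on the tables of steps after $h$. The families at step $h$ are then fixed, and the variables $Y_x$ at that step are independent. A union bound gives $\mathbb P(Y_x>z_0+t)\le e^{-t}$ for $t\ge0$, with a deterministic $z_0\le C\nu\ell$. So the conditional mean of $e^{Y_x/2}$ is at most $2e^{z_0/2}$. Integrating out the tables of steps $1,2,\dots,H$ in this order gives
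$$\mathbb E\exp\Big(\frac12\sum_xY_x\Big)\le(2e^{z_0/2})^X.$$
By Markov's inequality and a union bound, with probability at least $1-\delta'/2$, every chain satisfies
$$\sum_xY_x\le X(z_0+2\ln2)+2X|\mathcal G|\ln X+2\ln(2/\delta')\le\Gamma.$$

Now select a chain containing the run, and let $f\in\mathcal F_x$ approximate $f_{k,x}$ within $2\mu$. The standard deviation of $f$ is at most $\sigma_k(x)+2\mu$. The difference $f_{k,x}-f$ depends only on the next state, so the bounds for the indicators give
$$|(\hat P_{x,m}-P_x)(f_{k,x}-f)|\le2\mu S\sqrt{Y_x/(2m)}=H^{-1}\sqrt{2Y_x/m}.$$
Adding the bound (7) for $f$ completes the proof. ∎

Define the Bellman residual $e_k(x):=P_xf_{k,x}-\tilde Q_i^{\pi_k}(x)$. Let $x_{k,h}$ be the triple visited at step $h$ of episode $k$.

**Lemma 7.** *We have $|e_k(x)|\le R$. If the size $m$ of $x$ is positive, then also*
$$|e_k(x)|\le|(\hat P_{x,m}-P_x)f_{k,x}|+(1+\eta)^2b_h(m).$$
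*Furthermore,*
$$V_i^{\pi_k}-\tilde V_i^{\pi_k}=\mathbb E_k\sum_he_k(x_{k,h}),\qquad\mathbb E_k\sum_h\sigma_k^2(x_{k,h})\le\frac12+6R\,\mathbb E_k\sum_h|e_k(x_{k,h})|.$$

*Proof.* The residual is a difference of two numbers in $[-1/\eta,1]$. By (1), it equals
$$(1-\tau_x)(P_x-\hat P_{x,m})f_{k,x}+\tau_x(P_xf_{k,x}+1/\eta).$$
This gives the first two bounds.

Drop the index $k$ and abbreviate $e_h=e_k(x_{k,h})$. Unrolling the Bellman equations gives
$$V^\pi_{i,h}(s)-\tilde V^\pi_{i,h}(s)=\mathbb E\Big[\sum_{t\ge h}e_t\ \Big|\ s_h=s\Big].$$
This proves the identity and shows that these conditional means have absolute value at most $R$. Hence
$$\mathbb E\Big(\sum_he_h\Big)^2=\mathbb E\sum_he_h\Big(e_h+2\sum_{t>h}e_t\Big)\le3R\,\mathbb E\sum_h|e_h|.$$

Along the episode, the terms $\tilde Q_i^\pi(x_h)-\tilde V^\pi_{i,h}(s_h)$ and $f_{x_h}-P_{x_h}f_{x_h}$ form a martingale difference sequence. Their sum is $G-\sum_he_h-\tilde V_i^\pi$, where $G\in[0,1]$ is the total of cost $i$. By orthogonality,
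$$\mathbb E\sum_h\sigma^2(x_h)\le\operatorname{Var}\Big(G-\sum_he_h\Big)\le\frac12+2\,\mathbb E\Big(\sum_he_h\Big)^2.\qquad∎$$

## D Omitted Proofs for Section 3

### D.1 Main Result

**Proof of Theorem 1.** Suppose first that (4) fails. Then $K\le4\eta^{-6}X\ln(1/\delta)$ or $K\le4\eta^{-6}X\ell$. The second case implies $K\le2\eta^{-3}\sqrt{XK\ell}$. In both cases, the normalized regrets are at most $K\le4\mathcal E(\delta)$.

Now assume (4). Apply Lemma 2(a) to $\pi^*$, and apply Lemma 1 with $\delta'=\delta/2$. Both conclusions hold with probability at least $1-\delta$. Proposition 1, with the value vector of $\pi^*$, then gives
$$\tilde V_i^{\pi_k}\le\alpha_i+\theta+2\varepsilon\qquad(0\le i\le I,\ k\in[K]).\tag{12}$$
By (5), both normalized regrets are at most $(2+C\eta)K\theta_0+C\mathcal E(\delta)$. Moreover,
$$2K\theta_0=\sqrt{2\bar rXKL}\le(1+\eta)\sqrt{2\bar rXK\ln(1/\delta)}+2\sqrt{XK\ell}.$$
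Multiplying by $H$ proves the first bound. For the second, combine it with the trivial bound $HK$ and use $\min\{K,X\ln(1/\delta)\}\le\sqrt{XK\ln(1/\delta)}$. ∎

### D.2 Lower Bound

**Proof of Theorem 2.** We use the original units. Only the first constraint matters, and the others have zero cost and threshold $H$.

*Transitions.* Take the initial state $s_1$, two absorbing states called good and bad, and a tree of depth $\kappa$. Level $j$ of the tree has $\lceil S'A^{j-\kappa}\rceil$ nodes, for $j=0,\dots,\kappa$. So the tree has one root, $S'$ leaves, and at most $S'A/(A-1)+\kappa+1\le S-3$ nodes. Give each inner node between one and $A$ children, and let the actions select among them deterministically.

At step 1, the learner stays in $s_1$. At steps $2,\dots,H'+1$, action 1 leads from $s_1$ to the root. The other actions stay in $s_1$, except at step $H'+1$, when they also lead to the root. A leaf is therefore reached at some step $h\in\{\kappa+3,\dots,H-1\}$.

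Call each such leaf triple $x$ a *coin*. It leads to the bad state with probability $p_x$ and to the good state otherwise. Every episode tosses exactly one coin.

*Costs.* At step 1, action 1 has objective cost $0$ and constraint cost $2\gamma$. The other actions have objective cost $1$ and constraint cost $0$. All later costs vanish, except for the following constraint costs.

- Under (E), the bad state costs $H-1$ at step $H$. Put $\omega_x:=H-1$.
- Under (S), each step in the bad state costs $1$, and each step $h\ge2$ outside the absorbing states costs $1/2$. Put $\omega_x:=H-h$ for a coin at step $h$.

In both cases, $\omega_x\ge1$ and $\sum_x\omega_x^2\ge W$. An episode that tosses $x$ has expected constraint cost $(H-1)/2+\omega_x(p_x-1/2)$ after step 1. Set $\alpha_1:=(H-1)/2+\gamma$.

*The family.* Let $J:=\lceil\eta^{-2}\rceil$ and $K_0:=\lfloor K/J\rfloor$. Then $JK_0\ge(1-\eta)K$ and $K_0\ge\eta^2K/4$. For $j\in[J]$, define
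$$\Delta_j:=(1-\eta)\sqrt{\frac{W\ln(1/\delta)}{2jK_0}},\qquad\text{so that}\qquad\frac{3T}{8K}\le\Delta_j\le\frac T{\eta K}\le\gamma.$$
In $\mathcal M_0$, all coins are fair. The instance $\mathcal M_{j,x}$ differs only in having $p_x=1/2-\Delta_j/\omega_x$. Any policy that avoids action 1 at step 1 has slack at least $\gamma$ in every instance.

Let $u_k:=2\gamma\,\pi_{k,1}(1\mid s_1)$. The objective value of $\pi_k$ is $1-u_k/(2\gamma)$ in every instance, and its violation in $\mathcal M_0$ is $[u_k-\gamma]_+$. In $\mathcal M_{j,x}$, it is feasible to choose $u=\gamma+\Delta_j$ and always toss $x$. So the objective regret of episode $k$ in that instance is at least
$$\frac{\gamma+\Delta_j-u_k}{2\gamma}\ge\frac{\Delta_j-[u_k-\gamma]_+}{2\gamma}.\tag{13}$$

Let $E_j$ be the event
$$\sum_{k=(j-1)K_0+1}^{jK_0}[u_k-\gamma]_+<(1-\eta)K_0\Delta_j.$$
Let $E_{j,x}$ be the event that $E_j$ holds and that $x$ is tossed at most $n:=\lfloor jK_0\omega_x^2/W\rfloor$ times in the first $jK_0$ episodes. Since $\sum_x\omega_x^2\ge W$, we have $E_j=\bigcup_xE_{j,x}$. On $E_j$, inequality (13) shows that the objective regret in $\mathcal M_{j,x}$ exceeds
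$$\frac{\eta K_0\Delta_j}{2\gamma}\ge\frac{3\eta^3T}{64\gamma}\ge\frac{\eta^3T}{24\gamma}.$$
By the hypothesis, $\mathbb P_{j,x}(E_{j,x})\le\delta$.

*Change of measure.* The event $E_{j,x}$ is determined by the learner's randomness, the tables of the other coins, and the first $n$ entries of the table of $x$. Let $\mathcal L$ be the log-likelihood ratio of $\mathcal M_0$ to $\mathcal M_{j,x}$ on these $n$ entries. Put $y:=\Delta_j/\omega_x\le\eta$. Then $4y^2\le\eta$ and $2ny^2\le(1-\eta)^2\ln(1/\delta)$, so
$$\mathbb E_0\mathcal L=-\frac n2\ln(1-4y^2)\le\frac{2ny^2}{1-\eta}\le(1-\eta)\ln(1/\delta).$$
Each summand of $\mathcal L$ has range $\ln\frac{1+2y}{1-2y}\le8y$. Hoeffding's inequality gives $\mathbb P_0(\mathcal L>(1-\eta/2)\ln(1/\delta))\le\delta^{\eta^2/64}$. Consequently,
$$\mathbb P_0(E_{j,x})\le\delta^{-(1-\eta/2)}\,\mathbb P_{j,x}(E_{j,x})+\delta^{\eta^2/64}\le2\delta^{\eta^2/64}.$$

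There are at most $JX\le2X\eta^{-2}$ pairs $(j,x)$. So with the claimed probability, no $E_j$ occurs in $\mathcal M_0$. In that case,
$$\mathcal R(K;d)\ge(1-\eta)K_0\sum_{j=1}^J\Delta_j\ge(1-\eta)^2\sqrt{2WK_0\ln(1/\delta)}\,(\sqrt J-1)\ge(1-\eta)^4T\ge(1-4\eta)T.\qquad∎$$

### D.3 Minimax Expected Regret

**Proof of Theorem 3.** All limits are for $K\to\infty$, with $S,A,H,I$ fixed.

*Lower bound.* Let $\zeta<1/2$ and fix $\eta$. Apply Theorem 2 with $\gamma=K^{-\zeta}$ and $\delta=24\gamma/\eta^3$. Its conditions hold for large $K$, and $T=(1+o(1))\sqrt{2\zeta WK\ln K}$.

If $\mathbb E\,\mathcal R(K;c)\le T$ on all instances of the family, then Markov's inequality verifies the hypothesis of Theorem 2. In that case, $\mathbb E\,\mathcal R(K;d)\ge(1-4\eta-o(1))T$ on some instance. Otherwise, the expected objective regret exceeds $T$ on some instance. Let $K\to\infty$ and then $\eta\to0$. For $\zeta\ge1/2$, use that $\mathcal R_K^*(\zeta)$ is nondecreasing in $\zeta$, and let the exponent increase to $1/2$.

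*Upper bound.* Take $\eta:=X^{-1/14}/4$. Since $\nu\le S$ and $\ell=O(\ln\ln K)$,
$$\limsup_{K\to\infty}\frac{\mathcal E(1/K)}{\sqrt{XK\ln K}}\le CX^{-1/14}\sqrt{\ln X}.\tag{14}$$
If $\zeta\ge1/2$, apply Theorem 1 with $\delta=K^{-1/2}$. Its failure event adds at most $H\sqrt K$ to the expected regrets, and (14) gives the claim.

If $\zeta<1/2$, take $\delta:=K^{-\zeta}/\ln^3K$. Then (4) holds for large $K$. We return to normalized units, in which $\bar\pi$ has slack at least $\gamma:=K^{-\zeta}/H$. Apply Lemma 1 with $\delta'=1/K$, and apply Lemma 2(b) to both $\pi^*$ and $\bar\pi$. The failure of these statements adds at most $3$ to the expected regrets, so suppose that they hold.

If Lemma 2(a) also holds for $\pi^*$, we have (12). Otherwise, let $t:=\theta'/\gamma=O(K^{\zeta-1/2}\ln^{5/2}K)$, which is at most $1$ for large $K$. In every episode, the vector $v_i:=(1-t)\tilde V_i^{\pi^*}+t\tilde V_i^{\bar\pi}$ satisfies
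$$v_i\le\alpha_i-t\gamma+\theta'=\alpha_i\quad(i\in[I]),\qquad v_0\le\alpha_0+t+\theta'\le\alpha_0+2t.$$
By Proposition 1, (12) then still holds for $i\in[I]$, and it holds for $i=0$ with an extra term $2t$. This case has probability at most $\delta/2$. The extra term therefore contributes at most $\delta Kt=O(\sqrt{K/\ln K})$ in expectation.

By (5), both expected normalized regrets are at most
$$(1+C\eta)\sqrt{2\bar rXKL}+C\mathcal E(1/K)+O(\sqrt K).$$
Now use $L=((1+\eta)\zeta+o(1))\ln K$ and (14), and multiply by $H$. ∎

## E Omitted Proofs for Section 4

### E.1 Estimation Errors

**Proof of Lemma 1.** Fix $i$ and define
$$\hat\Sigma:=\sum_{k,h}|e_k(x_{k,h})|,\qquad\Sigma:=\sum_k\mathbb E_k\sum_h|e_k(x_{k,h})|,\qquad\hat\Omega:=\sum_{k,h}\sigma_k^2(x_{k,h}).$$
By Lemma 7, the estimation error is at most $\Sigma$. Let $\iota:=\ln(4(I+1)/\delta')$. By (9) and Lemma 7, with probability at least $1-\delta'/2$, for all $i$,
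$$\Sigma\le(1+\eta)\hat\Sigma+HR^2\iota,\qquad\hat\Omega\le K+12R\Sigma+HR^2\iota.\tag{15}$$
Assume this and the conclusion of Lemma 6.

A triple is visited at most once per episode, so its successive visits use the sizes $m(0),m(1),\dots$. We split $\hat\Sigma$ into four parts using Lemma 7, and bound them with Lemmas 3 and 6.

- First visits contribute at most $XR$.
- The bonuses contribute at most $(1+C\eta)K\theta_0+C\eta^{-1}\ell^2\sqrt{XK}$.
- Sampling errors at counts $1\le n<B_0$ contribute at most $CR\sqrt{B_0}\sum_x\sqrt{Y_x}\le C\sqrt{K\Gamma}$.
- At counts $n\ge B_0$, the ratios $Y_x/m(n)$ sum to at most $2\Gamma\ell_0$. By Cauchy–Schwarz, the sampling errors there contribute at most $C\sqrt{(\hat\Omega+K)\Gamma\ell_0}+CR\Gamma\ell_0$.

Insert (15), and use the inequalities
$$C\sqrt{R\Sigma\Gamma\ell_0}\le\eta\Sigma+C^2R\Gamma\ell_0/\eta,\qquad\sqrt{HR^2\iota\,\Gamma\ell_0}\le HR^2\iota+\Gamma\ell_0.$$
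By (4), $H\le X\le K$, so $XR+HR^2\iota\le C\mathcal E(\delta')$. Solving for $\Sigma$ gives
$$\Sigma\le(1+C\eta)K\theta_0+C\mathcal E(\delta')+C\sqrt{K\Gamma\ell_0}+C\eta^{-2}\Gamma\ell_0.$$

If $\Gamma\ell_0\le K$, the last two terms are at most $C\eta^{-2}\sqrt{K\Gamma\ell_0}$. If $\Gamma\ell_0>K$, the entire estimation error is at most $RK\le R\sqrt{K\Gamma\ell_0}$. Finally, the bounds on $\ell_0$ in Appendix A.3 give
$$\eta^{-2}\sqrt{K\Gamma\ell_0}\le C\eta^{-5/2}\Big(\ell^{3/2}\sqrt{\nu XK}+\sqrt{K\ln X\,\ln(1/\delta')}\Big)\le C\mathcal E(\delta').\qquad∎$$

### E.2 Optimization Errors

**Proof of Lemma 2.** For each $i$, let $f_x:=D_i+V^\pi_{i,h+1}(s')\in[0,r_h]$. This function does not depend on the tables. Its mean is $Q_i^\pi(x)$, and its standard deviation is $\sigma_x\le r_h/2$. Given a size vector, define
$$\xi_x:=(\hat P_{x,m_x}-P_x)f_x,\qquad\hat\sigma_x^2:=\hat P_{x,m_x}(f_x-P_xf_x)^2,$$
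with both set to zero if $m_x=0$. Let $q_x$ be the probability that $\pi$ visits $x$ in the optimistic model, and let $w_x:=(1-\tau_x)q_x$. Unrolling (1) gives
$$\tilde V_i^\pi-V_i^\pi=\sum_xq_x\Big((1-\tau_x)\xi_x-\tau_x\big(Q_i^\pi(x)+1/\eta\big)\Big).$$
If $w_x>0$, then $\tau_x/\eta=(1+\eta)b_h(m_x)$. Summing only over such $x$, put
$$\Xi:=\sum_xw_x|\xi_x|,\qquad\Phi:=\sum_xw_xb_h(m_x),\qquad\Upsilon:=\sum_xw_x\hat\sigma_x^2.$$
Since $Q_i^\pi\ge0$ and $q_x\ge w_x$,
$$\tilde V_i^\pi-V_i^\pi\le\Xi-(1+\eta)\Phi.\tag{16}$$

*The variance budget.* Run $\pi$ in the optimistic model. Track the cost accumulated so far plus $V^\pi_{i,h}(s_h)$ before each action, and the accumulated cost plus $Q_i^\pi(x_h)$ after the action is chosen. If the episode stops, freeze this process at its current value. By (6), its value $M$ always lies in $[0,1]$.

Choosing an action changes $M$ by a mean-zero amount, so it does not decrease the mean of $(M-1/2)^2$. Resolving the outcome at $x$ increases this mean by
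$$(1-\tau_x)\big(\hat\sigma_x^2+2(M-1/2)\xi_x\big)\ge(1-\tau_x)(\hat\sigma_x^2-|\xi_x|).$$
The total increase is at most $1/4$. Hence
$$\Upsilon\le1/4+\Xi.\tag{17}$$

*The deviation budget.* Let $Z_x$ be the least $z\ge0$ for which (7) and (8), with $u=1$, hold for $f_x$, for all $i$ and all $m\in\mathcal G$. These variables are independent across $x$. Put $Z_x^+:=[Z_x-\ell]_+$. By the choice of $\ell$, for $t\ge0$,
$$\mathbb P(Z_x^+>t)\le5(I+1)|\mathcal G|e^{-\ell-t}\le(\eta/X)e^{-t}.$$
Integrating gives $\mathbb Ee^{Z_x^+/(1+\eta)}\le1+1/X$. By independence and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_xZ_x^+\le(1+\eta)\ln(2e/\delta)\le L-\ell.\tag{18}$$
This event does not depend on a size vector, and it implies $Z_x\le L$ for all $x$.

*Part (a).* Assume (18) and write $m=m_x$. If $1\le m<B_0$, then $|\xi_x|\le\sqrt{L/(2m)}\le b_h(m)$.

If $m\ge B_0$, write $m^{-1/2}=[m^{-1/2}-B^{-1/2}]_++\max\{m,B\}^{-1/2}$ in the second bound of (7). Use $\sigma_x\le r_h/2$ for the first part and (8) for the second. This yields
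$$|\xi_x|\le r_h\sqrt{\frac L2}\,\big[m^{-1/2}-B^{-1/2}\big]_++\hat\sigma_x\sqrt{\frac{2Z_x}{\max\{m,B\}}}+\frac{3Z_x}m.$$
We have $Z_x\le\ell+Z_x^+$ and $3\le\sqrt B/\eta$. Also,
$$\hat\sigma_x\sqrt{\frac{2\ell}m}\le\frac{\eta\hat\sigma_x^2}{2\sqrt B}+\frac{\ell\sqrt B}{\eta m}.$$
So for every $m\ge1$,
$$|\xi_x|\le b_h(m)+\hat\sigma_x\sqrt{\frac{2Z_x^+}B}+\frac{\eta\hat\sigma_x^2}{2\sqrt B}+\frac{3Z_x^+}{B_0}.$$
Multiply by $w_x\le1$ and sum. Cauchy–Schwarz and (18) give
$$\Xi\le\Phi+2\theta_0\sqrt\Upsilon+\frac{\eta\Upsilon}{2\sqrt B}+\frac{3L}{B_0}.$$

By (17), $2\sqrt\Upsilon\le1+2\Xi$. Moreover, $B^{-1/2}\le\theta_0\le\eta^3/\sqrt2$ by $L\ge2$ and (4), so $3L/B_0=6\theta_0^2/\eta^2\le4.25\,\eta\theta_0$. Therefore
$$\Xi\le\Phi+(1+5\eta)\theta_0+3\theta_0\Xi.$$
Since $3\theta_0\le\eta/(1+\eta)$ and $(1+\eta)(1+5\eta)\le1+8\eta$, we obtain $\Xi\le(1+\eta)\Phi+\theta$. Now (16) proves (a).

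*Part (b).* Put $L':=\ell+\ln K$. With probability at least $1-1/K$, we have $Z_x\le L'$ for all $x$, and hence $|\xi_x|\le\sqrt{L'/(2m_x)}$ whenever $m_x\ge1$. If $m_x<B_0/L'^4$, this is at most $b_h(m_x)$. Otherwise, it is at most $L'^{5/2}/\sqrt{B_0}$. Since $\sum_xw_x\le H$, we get $\Xi\le\Phi+\theta'$, and (16) proves (b). ∎
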